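# Convergence of Newton TD by a Residual Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the convergence theorem of Yao, Bhatnagar and Szepesvári for the Newton TD algorithm. The setting is a finite, irreducible, aperiodic Markov chain with square-integrable rewards, an invertible mean TD matrix and deterministic Robbins–Monro step-sizes. One identity reduces the theorem to the convergence of running averages, which we prove from second moments. No differential equation, stability theorem or martingale convergence theorem is used. The proof also shows that the timescales need not be separated, and that the estimated matrices need only be invertible.

## 1. Direct Preconditioning and the Residual

Yao and Liu (2008) studied temporal difference (TD) algorithms that precondition an estimated residual vector. Yao, Bhatnagar and Szepesvári (2009) preconditioned the TD-update instead, and proved that one such algorithm, Newton TD (NTD), converges. This paper reproves their theorem by following a residual that NTD never computes.

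We work in their setting of on-policy evaluation of an ergodic chain, made explicit as follows. The states $s_t\in\{1,\dots,N\}$ form an irreducible, aperiodic Markov chain with transition matrix $Q$, stationary distribution $\pi$ and any initial distribution. Given the history $\mathcal F_t=\sigma(s_0,r_0,\dots,r_{t-1},s_t)$, the law of the reward and next state $(r_t,s_{t+1})$ depends only on $s_t$, and $r_t$ has a finite second moment. With features $\phi_t=\phi(s_t)\in\mathbb R^n$ and discount factor $\gamma$, the TD-update at $\theta_t$ is

$$\delta_t\phi_t=H_t\theta_t+r_t\phi_t,\qquad H_t=\phi_t(\gamma\phi_{t+1}-\phi_t)^T. \tag{1}$$

Let $A=E_\pi[H_t]$ and $b=E_\pi[r_t\phi_t]$ be the stationary means. The target is $\theta^*=-A^{-1}b$, so $A$ is taken to be invertible throughout.

The only Markov chain result we use is geometric mixing (Levin et al., 2009, Theorem 4.9): for a finite, irreducible, aperiodic chain there are $C<\infty$ and $q\in(0,1)$ such that

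$$|Q^k(i,j)-\pi(j)|\le Cq^k\quad\text{for all states } i,j \text{ and all } k\ge0. \tag{2}$$

The original proof uses the ordinary differential equation (ODE) method on two timescales. Table 1 shows what replaces each of its parts. The stability theorem it invokes has since been extended to Markov noise by Liu et al. (2025) and, on two timescales, by Mahadevan et al. (2026). Those results cover nonlinear recursions, and their proofs go through rescaled trajectories and the Arzelà–Ascoli theorem.

*Table 1.* Ingredients of the two convergence proofs.

| Task | Yao et al. (2009) | This paper |
|---|---|---|
| $A_t\to A$ | Quoted as standard | Proved in Step 1 |
| Noise in the TD-update | Martingale convergence | Step 1 again |
| Varying preconditioner | Two-timescale analysis | Identity (8) |
| Boundedness of $\theta_t$ | Borkar and Meyn (2000) | No separate step |
| Convergence of $\theta_t$ | ODE and Hirsch (1989) | Scalar inequality (10) |

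Our argument draws on several earlier ideas. Deducing the convergence of a linear recursion, path by path, from averages of its coefficients goes back at least to Györfi (1980) and Walk and Zsidó (1989); see also Kouritzin and Sadeghi (2015). Bravo and Cominetti (2024) and Chandak (2026) average the noise with the algorithm's own step-sizes, as we do with the coefficients.

The closest precedent for (8) is Proposition 2.2 of Devraj and Meyn (2017). It shows that stochastic Newton–Raphson with both step-sizes equal to $1/t$ solves the empirical linear system exactly, as recursive least-squares TD does (Bradtke & Barto, 1996). Our observation is that with unequal step-sizes the same algebra leaves a remainder, which the contraction of the residual absorbs.

The averaging result in Step 1 is of a standard kind. Its proof follows the pattern of Davenport et al. (1963), combining summable second moments with slow variation. The function $F$ used there adapts the cube in Tao's (1997) alternative to Barbălat's lemma.

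## 2. Convergence of the Newton TD Algorithm

NTD consists of the two recursions

$$\theta_{t+1}=\theta_t-\alpha_tA_t^{-1}\delta_t\phi_t, \tag{3}$$

$$A_{t+1}=(1-\beta_t)A_t+\beta_tH_t. \tag{4}$$

Yao et al. (2009) write (4) in its Sherman–Morrison form, as an update of $A_t^{-1}$. The step-sizes are deterministic, and their two assumptions are these.

**(A1)** $\alpha_t,\beta_t>0$, $\ \sum_t\alpha_t=\sum_t\beta_t=\infty$, $\ \sum_t(\alpha_t^2+\beta_t^2)<\infty$, and $\alpha_t=o(\beta_t)$.

**(A2)** $\sup_t\|A_t\|<\infty$ and $\sup_t\|A_t^{-1}\|<\infty$.

Here $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. (A1) does not require monotone step-sizes, and neither does our proof.

**Theorem 1** (Convergence of NTD)**.** *In the setting of Section 1, (A1) and (A2) imply that $\theta_t\to\theta^*=-A^{-1}b$ almost surely. This remains true if the condition $\alpha_t=o(\beta_t)$ is deleted and (A2) is weakened to the invertibility of every $A_t$.*

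*Proof.* We prove the second, stronger statement. Step 1 concerns only the data, and Step 2 is deterministic once Step 1 has been applied.

**Step 1: running averages converge.** Let $X_t=f(s_t,r_t,s_{t+1})$ be real-valued, with $|X_t|$ at most a constant times $1+|r_t|$. Let $a_t>0$ be deterministic, with $\sum_t a_t=\infty$ and $\sum_t a_t^2<\infty$. We claim that, for any $M_0$,

$$M_{t+1}=(1-a_t)M_t+a_tX_t\quad\text{implies}\quad M_t\to E_\pi[X_0]\ \text{ a.s.} \tag{5}$$

Subtracting the mean, assume $E_\pi[X_0]=0$. Starting the clock later, assume $a_t\le1$ for all $t$. Two solutions of the recursion differ by a fixed multiple of $\prod_{k<t}(1-a_k)$, which tends to $0$, so assume also $M_0=0$. Below, $C$ is a deterministic constant that may change from line to line.

We have $M_t=\sum_{k<t}w_{tk}X_k$, with deterministic weights $w_{tk}\ge0$ of sum at most $1$. Put $v_t=\sum_{k<t}w_{tk}^2\le1$. Then

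$$v_{t+1}=(1-a_t)^2v_t+a_t^2\le v_t-a_tv_t+a_t^2,$$

and summing gives $\sum_ta_tv_t\le\sum_ta_t^2<\infty$.

The assumption on the rewards gives $E[X_t^2\mid\mathcal F_t]\le C$. The function $g(i)=E[X_t\mid s_t=i]$ has $\pi$-mean zero, so (2) gives, for $j<k$,

$$|E[X_k\mid\mathcal F_{j+1}]|=|(Q^{k-j-1}g)(s_{j+1})|\le Cq^{k-j}.$$

Since $X_j$ is $\mathcal F_{j+1}$-measurable, $|E[X_jX_k]|\le Cq^{|k-j|}$ for all $j,k$. Using $2w_{tj}w_{tk}\le w_{tj}^2+w_{tk}^2$, we obtain

$$E[M_t^2]\le C\sum_{j,k<t}w_{tj}w_{tk}\,q^{|k-j|}\le Cv_t. \tag{6}$$

It follows that

$$\sum_t\Big(a_tM_t^2(1+|X_t|)+a_t^2(X_t-M_t)^2\Big)<\infty\quad\text{a.s.}, \tag{7}$$

because, by conditioning on $\mathcal F_t$, the $t$-th term has expectation at most $C(a_tv_t+a_t^2)$, which is summable.

Now let $F(x)=x-\arctan x$, an increasing homeomorphism of $\mathbb R$. Since $F'(x)=x^2/(1+x^2)$, both $F'(x)$ and $|x|F'(x)$ are at most $x^2$, and $|F''|\le1$. As $M_{t+1}-M_t=a_t(X_t-M_t)$, Taylor's formula bounds $|F(M_{t+1})-F(M_t)|$ by the $t$-th term of (7). So $F(M_t)$ converges almost surely, and hence so does $M_t$. The limit is $0$, because $\sum_t a_tM_t^2<\infty$ while $\sum_t a_t=\infty$. This proves (5).

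**Step 2: the residual tends to zero.** For the analysis only, define three running averages, each started at zero:

$$\begin{aligned}
\bar A_{t+1}&=(1-\alpha_t)\bar A_t+\alpha_tH_t,\\
\bar b_{t+1}&=(1-\alpha_t)\bar b_t+\alpha_tr_t\phi_t,\\
m_{t+1}&=(1-\tfrac12\alpha_t)m_t+\tfrac12\alpha_t(1+|r_t|).
\end{aligned}$$

Apply (5) entrywise to these and to (4). Almost surely $A_t\to A$, $\bar A_t\to A$, $\bar b_t\to b$ and $m_t\to m=1+E_\pi|r_0|$. Fix a sample path on which these limits hold.

By (1) and (3), the residual $\rho_t=\bar A_t\theta_t+\bar b_t$ satisfies

$$\begin{aligned}
\rho_{t+1}&=(\bar A_{t+1}\theta_t+\bar b_{t+1})+\bar A_{t+1}(\theta_{t+1}-\theta_t)\\
&=(1-\alpha_t)\rho_t+\alpha_t\big(I-\bar A_{t+1}A_t^{-1}\big)\delta_t\phi_t.
\end{aligned} \tag{8}$$

Since $A$ is invertible, $I-\bar A_{t+1}A_t^{-1}\to0$. For the same reason, for large $t$ we can write

$$\theta_t=\bar A_t^{-1}(\rho_t-\bar b_t),\qquad\text{with }\bar A_t^{-1}\to A^{-1}. \tag{9}$$

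The features are bounded, so (1) and (9) give $\|\delta_t\phi_t\|=O(1+|r_t|+\|\rho_t\|)$. Thus, for any fixed $\varepsilon\in(0,\tfrac12]$ and all large $t$, (8) yields

$$\begin{aligned}
\|\rho_{t+1}\|&\le(1-\alpha_t)\|\rho_t\|+\varepsilon\alpha_t(1+|r_t|+\|\rho_t\|)\\
&\le(1-\tfrac12\alpha_t)\|\rho_t\|+\varepsilon\alpha_t(1+|r_t|).
\end{aligned}$$

Subtracting $2\varepsilon$ times the recursion for $m_t$ leaves

$$\|\rho_{t+1}\|-2\varepsilon m_{t+1}\le(1-\tfrac12\alpha_t)\big(\|\rho_t\|-2\varepsilon m_t\big). \tag{10}$$

The factors $1-\frac12\alpha_t$ eventually lie in $(0,1)$, and their product tends to $0$ because $\sum_t\alpha_t=\infty$. Hence $\limsup_t\|\rho_t\|\le2\varepsilon m$. As $\varepsilon$ was arbitrary, $\rho_t\to0$, and (9) gives $\theta_t\to-A^{-1}b$. $\square$

**Remark 1.** Step 2 uses $A_t^{-1}$ only through its limit. It therefore applies to any gain matrices that converge almost surely to $A^{-1}$, such as the gain $A_{t+1}^{-1}$ in the Zap recursion of Devraj and Meyn (2017). The proof also covers i.i.d. transitions $(s_t,r_t,s_t')$ drawn from the stationary law, with $\phi(s_t')$ in place of $\phi_{t+1}$. In that case $\mathcal F_t$ is generated by the earlier transitions, and the cross terms in $E[M_t^2]$ vanish.

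**Remark 2.** Under (A1), "ergodic" must be read as including aperiodicity, or the theorem fails. Let two states alternate, with $\phi\equiv1$, $0\le\gamma<1$ and $A_0=\gamma-1$. Let the reward be $1-\gamma$ at odd times and $0$ at even times. Then $A_t\equiv A$, $\theta^*=\frac12$, and

$$\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t\mathbf 1\{t\text{ odd}\}.$$

Take $\beta_t=(t+2)^{-2/3}$, with $\alpha_t=1/(t+2)$ for even $t$ and $\alpha_t=4^{-t}$ for odd $t$. Both (A1) and (A2) hold, yet $\theta_0=0$ gives $0\le\theta_t\le\sum_{k\ge1}4^{-k}=\frac13$ for all $t$.
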